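# Ridge Regression on an Arithmetic Budget: Lower Bounds, Optimal Sketches, and the Exact Time–Variance Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Gittens, and Mahoney showed that sketching a fixed-design regression problem from $n$ rows to $s$ rows multiplies the variance by $n/s$. We ask whether this loss belongs to sketching or to fast computation as such. An estimator may preprocess the $n\times d$ design for free, store arbitrary real constants, branch, and randomize. It may then spend $T$ arithmetic operations on the response.

We determine the minimax risk under this budget, including the leading constant. For a typical design and budgets of order $(nd)^{1-o(1)}$, up to $O(nd/\ln n)$, it is

$$(1+o(1))\;\frac{\xi^2 d}{n}\cdot\frac{1}{1-\exp\!\big(-2T\ln T/(nd)\big)},$$

where $\xi^2$ is the noise variance. We also find the exact law for ridge regression. The lower bounds use no hardness assumption and apply to nonlinear estimators. They imply that the classical sketch is within a logarithmic factor of optimal for least squares. The matching upper bounds hold for every design. They are attained by a data-dependent linear sketch with exactly the bias of the unsketched solution.

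**Keywords:** Matrix Sketching, Ridge Regression, Minimax Risk, Algebraic Complexity

## 1. Introduction

Consider the fixed design model $\mathbf y=\mathbf X\mathbf w_0+\xi\boldsymbol\varepsilon$, where $\mathbf X\in\mathbb R^{n\times d}$, $n\gg d$, and $\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\mathbf I_n)$. When one design serves many responses, the work on $\mathbf X$ is done once, and the recurring cost is the work per response. For the ridge solution

$$\mathbf w^\star=(\mathbf X^T\mathbf X+n\gamma\mathbf I_d)^{-1}\mathbf X^T\mathbf y,$$

this cost is about $2nd$ operations.

Wang, Gittens, and Mahoney (2018), henceforth WGM, compared two ways of sketching this problem. The Hessian sketch preserves the variance, but it forms $\mathbf X^T\mathbf y$ and so saves nothing per response. The classical sketch reduces the cost to about $2sd$, but it inflates the variance by $n/s$. Averaging $g$ classical sketches recovers a factor of up to $g$ in variance at $g$ times the work. In each case, the product of work and variance stays the same or grows.

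These results describe particular algorithms. They leave room for a sketch tailored to $\mathbf X$, or for a nonlinear method, to be both fast and statistically efficient. This paper answers the resulting question: *what is the smallest risk that any estimator can achieve with $T$ arithmetic operations?*

**Table 1.** Operations per response after preprocessing, and risk relative to the least squares solution. The last two rows hold under Assumption 1, and the last row is for a typical design.

| Estimator | Operations | Relative risk, to leading order |
|---|---|---|
| Least squares | $2nd$ | $1$ |
| Classical sketch (SRHT) | $2sd+O(n\ln n)$ | $n/s$ |
| The sketch of Theorem 7 | $T$ | $\le(1-e^{-2T\ln T/(nd)})^{-1}$ |
| Any estimator | $T$ | $\ge(1-e^{-2T\ln T/(nd)})^{-1}$ |

### 1.1 Main Results and Contributions

- **Variance inflation is unavoidable (Theorem 1).** For a typical design and every budget $T\ge n+d^2$, every estimator has worst-case risk $\Omega(\xi^2d^2/(T\ln n))$. The design may be perfectly conditioned.

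- **The trade-off has an exact form (Theorems 2 and 3).** Reaching $K$ times the least squares risk takes
$$T=(1+o(1))\,\frac{nd}{2\ln(nd)}\,\ln\frac{K}{K-1}$$
operations, for every fixed $K>1$. For ridge regression, the budget is divided among the singular directions by an explicit rule.

- **A linear sketch is optimal (Theorem 7).** Branching, randomization, and nonlinear operations do not improve even the leading constant.

The main step in the lower bound is a structural result (Theorem 4). When the signal is large, every algebraic estimator sees the noise only through a linear sketch, and conditioning on what it sees leaves the noise exactly Gaussian. We then show that a sketch arising from $T$ operations carries at most $(1+o(1))T\ln T$ nats about the design, although the program may contain real constants.

### 1.2 Prior Work

The closest lower bounds are Theorem 5 of WGM and the bound of Pilanci and Wainwright (2016). The first treats the classical sketch for several standard ensembles. The second treats any estimator built from a sketch whose range is spread nearly evenly over $\mathbb R^n$ on average. Raskutti and Mahoney (2016) and Dobriban and Liu (2019) compute the efficiency of particular sketches. Epperly and Webber (2026) identify the minimax random embedding for sketch-and-solve. These results measure cost in sketch rows. That measure says nothing about sketches adapted to $\mathbf X$, since the $d$ left singular vectors already form a lossless sketch.

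Chandrasekaran and Jordan (2013) studied trade-offs between time and accuracy within hierarchies of convex relaxations. Lower bounds on running time usually rest on a conjecture (Berthet and Rigollet, 2013; Bafna and Vyas, 2021) or count oracle queries (Braverman et al., 2020; Dereziński et al., 2026). We know of no earlier unconditional formula for minimax risk as a function of the number of operations.

In algebraic complexity, exact multiplication by a generic preprocessed matrix needs $\Omega(nd)$ operations (Winograd, 1970). For a $0/1$ matrix, about $nd/\log_2(nd)$ additions suffice, and counting shows that this is sharp (Lupanov, 1956; Nechiporuk, 1963; Pippenger, 1980). See also Liberty and Zucker (2009). Müller et al. (2022) obtain logarithmic savings for approximate multiplication by real matrices.

Our construction combines the two-sided tables of Nechiporuk and Pippenger, the successive encoder of Venkataramanan et al. (2014), and Maurey's sampling argument (Pisier, 1981). Our structural theorem is similar in spirit to the reduction from streaming algorithms to linear sketches of Li et al. (2014). Its proof uses two classical ideas: gradient maps have flat fibers (Hartman and Nirenberg, 1959), and the associated translations have nilpotent derivatives (Gordan and Noether, 1876).

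### 1.3 Paper Organization

Section 2 fixes the notation and the model of computation. Section 3 states the main results. Section 4 derives them from four structural theorems, and Section 5 concludes. The appendices prove the structural theorems.

## 2. Preliminaries

We assume that $\mathbf X$ has rank $d$ and write its thin SVD as $\mathbf U\boldsymbol\Sigma\mathbf V^T$. The columns of $\mathbf U$ are $\mathbf u_1,\dots,\mathbf u_d$. Define

$$\lambda_i=\frac{\sigma_i^2}{\sigma_i^2+n\gamma},\qquad \boldsymbol\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d),\qquad d_\gamma=\sum_i\lambda_i,$$

with $\lambda_1\ge\dots\ge\lambda_d$. Then $\mathbf X\mathbf w^\star=\mathbf U\boldsymbol\Lambda\mathbf U^T\mathbf y$.

The risk of an estimator is $R(\hat{\mathbf w})=\frac1n\mathbb E\|\mathbf X\hat{\mathbf w}-\mathbf X\mathbf w_0\|_2^2$. Its variance part for the ridge solution is $\mathsf{var}(\mathbf w^\star)=\frac{\xi^2}{n}\sum_i\lambda_i^2$.

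A **typical design** has $\mathbf U$ uniformly distributed among $n\times d$ matrices with orthonormal columns, independently of $\boldsymbol\Sigma$ and $\mathbf V$. A Gaussian matrix is an example. The design is drawn first, and the estimator is chosen afterwards.

An **estimator of cost $T$** is a finite computation tree with input $\mathbf y$ and the following rules.

- An instruction computes $a\pm b$, $ab$, $a/b$, or $\sqrt a$. Each operand is an input, an earlier value, or a real constant.
- The tree may branch on the sign of any operand at no cost.
- Each root-to-leaf path has at most $T$ instructions, and its leaf outputs $d$ operands.

Since sign tests are free, we assume that denominators are nonzero and radicands are positive. The tree may depend arbitrarily on $\mathbf X$, $\gamma$, and $\xi$, and its total size is unrestricted. A randomized estimator is a measurable mixture of such trees.

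We study two quantities, with the infima taken over randomized estimators of cost $T$:

$$\mathcal R_T=\inf_{\hat{\mathbf w}}\sup_{\mathbf w_0\in\mathbb R^d}R(\hat{\mathbf w}),\qquad 
\mathcal E_T=\inf_{\hat{\mathbf w}}\sup_{\mathbf w_0\in\mathbb R^d}\tfrac1n\mathbb E\|\mathbf X\hat{\mathbf w}-\mathbf X\mathbf w^\star\|_2^2 .$$

The first is the minimax risk. Without a budget it equals $\xi^2d/n$. The second is the smallest error with which the ridge fit can be reproduced.

The letters $c$ and $C$ denote positive constants. In asymptotic statements they may depend on the constant $c_0$ below.

## 3. Main Results

### 3.1 A Lower Bound for Every Budget

**Theorem 1 (Every Budget).** *Let $d\ge8$ and $n\ge16d$. A typical design satisfies the following with probability at least $1-Ce^{-cn}$. For all $T$ and all $\gamma\ge0$,*

$$\mathcal R_T\ \ge\ \frac{c\,\xi^2d^2}{(T+n+d^2)\ln n},\qquad 
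\mathsf{var}(\mathbf w^\star)+\mathcal E_T\ \ge\ \frac{c\,\xi^2d_\gamma^2}{(T+n+d^2)\ln n}.$$

By Theorem 5 of WGM, the classical sketch has risk $O(\xi^2d^2/T)$ for least squares when $T\le nd$ and $T$ exceeds $n+d^2$ by a polylogarithmic factor. Throughout this range, no algorithm improves on it by more than a factor $O(\ln n)$.

### 3.2 The Exact Trade-off: Least Squares

The sharp results use the following regime. Write $\bar\rho=T\ln T/(nd)$.

**Assumption 1.** *We let $n\to\infty$. For a fixed $c_0>0$,*
$$n^{c_0}\le d\le n^{1-c_0},\qquad \lambda_d\ge c_0,\qquad n^{-o(1)}\le\bar\rho\le1/c_0 .$$

The condition on $\lambda_d$ is automatic when $\gamma=0$.

**Theorem 2 (Minimax Risk).** *Under Assumption 1, a typical design satisfies, with probability $1-o(1)$,*

$$\mathcal R_T=(1+o(1))\,\frac{\xi^2d}{n}\cdot\frac1{1-e^{-2\bar\rho}} .$$

*The upper bound holds for every design and is attained by an unbiased linear estimator.*

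For example, 99% efficiency takes asymptotically about $2.3\,nd/\ln(nd)$ operations. When $\bar\rho\to0$, the minimax risk is $(1+o(1))\,\xi^2d^2/(2T\ln T)$. The direct implementation of the classical sketch is worse by a factor $4\ln T$.

### 3.3 The Exact Trade-off: Ridge Regression

Define $\nu>0$ and the rates $\rho_i$ by

$$\rho_i=\operatorname{arcsinh}\frac{\lambda_i}{2\nu},\qquad \sum_{i=1}^d\rho_i=\frac{T\ln T}{n}. \tag{1}$$

The rates have mean $\bar\rho$. Since $\operatorname{arcsinh}$ is concave on $[0,\infty)$ and $\lambda_d\ge c_0$, each rate is within a factor $1/c_0$ of $\bar\rho$.

**Theorem 3 (Ridge Regression).** *Under Assumption 1, a typical design satisfies, with probability $1-o(1)$,*

$$\mathcal E_T=(1+o(1))\,\frac{\xi^2}{n}\sum_{i=1}^d\frac{\lambda_i^2}{e^{2\rho_i}-1}. \tag{2}$$

*For every design, there is a linear estimator of cost $T$ that has the same mean as $\mathbf w^\star$ and whose variance exceeds $\mathsf{var}(\mathbf w^\star)$ by at most the right side of (2).*

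When $\bar\rho\to0$, the formula depends on the spectrum only through the effective dimension:

$$\mathcal E_T=(1+o(1))\,\frac{\xi^2d_\gamma^2}{2T\ln T}.$$

**Remark 1 (Multiple responses).** Suppose that responses arrive one at a time and each is answered within $T$ operations. Whatever was computed earlier acts as a set of random constants. The lower bounds therefore apply to every response, even if unlimited work is allowed between responses. They do not add up over responses that are processed jointly, where fast matrix multiplication is available.

**Remark 2 (Model averaging).** Averaging independent approximations makes the excess variance inversely proportional to the work. The optimal sketch fits each new term to the error left by the earlier terms. This changes the dependence on the rate from $1/(2\rho)$ to $1/(e^{2\rho}-1)$.

**Remark 3 (Unbounded signals).** The supremum over all of $\mathbb R^d$ is needed in a model this permissive. If the signal were polynomially bounded, an exponentially large tree could round $\mathbf y$ with $O(n\ln n)$ operations and look up the answer.

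## 4. Sketch of Proof

Theorems 4, 5, and 6 give the lower bounds, and Theorem 7 gives the upper bounds.

We first normalize the problem. Rescale so that $\xi=1$, and set $\boldsymbol\theta=\boldsymbol\Sigma\mathbf V^T\mathbf w_0$ and $\hat{\mathbf t}=\boldsymbol\Lambda^{-1}\boldsymbol\Sigma\mathbf V^T\hat{\mathbf w}$. Then $\mathbf y=\mathbf U\boldsymbol\theta+\boldsymbol\varepsilon$ and

$$\|\mathbf X\hat{\mathbf w}-\mathbf X\mathbf w^\star\|_2^2=\sum_i\lambda_i^2(\hat t_i-\mathbf u_i^T\mathbf y)^2 .$$

For $\mathcal R_T$ we take $\boldsymbol\Lambda=\mathbf I_d$, so that $nR(\hat{\mathbf w})=\mathbb E\|\hat{\mathbf t}-\boldsymbol\theta\|_2^2$. These conversions cost $O(n+d^2)$ operations in either direction, which is $o(T)$ under Assumption 1.

### 4.1 Estimators Act as Sketches

Consider a straight-line program with at most $T$ instructions and values $g_j(\mathbf y)$. Fix a point $\mathbf y$ at which it is defined. An $n\times r$ matrix is a **$T$-derivative matrix** if each of its columns is either

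- a scalar multiple of a gradient $\nabla g_j(\mathbf y)$, or
- a column of one common matrix $\sum_jc_j\nabla^2g_j(\mathbf y)$, where at most $r$ of the $c_j$ are nonzero.

A subspace of $\mathbb R^n$ is **$T$-admissible** if it has a basis matrix that is a limit of $T$-derivative matrices and has at most $d$ columns not orthogonal to the range of $\mathbf U$.

We run the estimator on the input $\mathbf y=\delta^{-1}\mathbf U\boldsymbol\theta_0+\mathbf z$ and let $\delta\downarrow0$. Write $x=(\boldsymbol\theta_0,\mathbf z)$ and $x+\mathbf v=(\boldsymbol\theta_0,\mathbf z+\mathbf v)$.

**Theorem 4 (Structure).** *For every tree of cost $T$, there are an open set $\Omega\subset\mathbb R^d\times\mathbb R^n$ of full measure and $T$-admissible subspaces $\mathcal L(x)$, analytic in $x\in\Omega$, with the following properties.*

*(a) The limit $\mathbf h(x)=\lim_{\delta\downarrow0}(\hat{\mathbf t}-\delta^{-1}\boldsymbol\theta_0)$ exists in $[-\infty,\infty]^d$. If $\mathbf v\perp\mathcal L(x)$, then $x+\mathbf v\in\Omega$, $\mathcal L(x+\mathbf v)=\mathcal L(x)$, and $\mathbf h(x+\mathbf v)=\mathbf h(x)$.*

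*(b) Let $\mathbf z,\mathbf z'\sim\mathcal N(\mathbf 0,\boldsymbol\Gamma)$ be independent, with $\boldsymbol\Gamma\succ0$. Let $\mathbf Q(x)$ project onto $\mathcal L(x)^\perp$, orthogonally for the inner product defined by $\boldsymbol\Gamma^{-1}$. For almost every $\boldsymbol\theta_0$, the vector $\mathbf z+\mathbf Q(x)(\mathbf z'-\mathbf z)$ has law $\mathcal N(\mathbf 0,\boldsymbol\Gamma)$.*

Part (b) matters because $\mathcal L(x)$ depends on the noise. It says that the choice of the subspace reveals nothing about the noise in the unmeasured directions.

For a subspace with orthogonal projector $\boldsymbol\Pi$, put $J_i=\|\boldsymbol\Pi\mathbf u_i\|_2^2$.

**Theorem 5 (Risk).** *For every randomized estimator of cost $T$ and every $\eta\in(0,1)$,*

$$\sup_{\boldsymbol\theta}\mathbb E\sum_i\lambda_i^2(\hat t_i-\mathbf u_i^T\mathbf y)^2\ \ge\ \inf\sum_i\lambda_i^2\Big(\frac1{J_i+\eta}-1\Big),$$

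$$\sup_{\boldsymbol\theta}\mathbb E\|\hat{\mathbf t}-\boldsymbol\theta\|_2^2\ \ge\ (1-\eta)^2\,\inf\sum_i\frac1{J_i+\eta}.$$

*The infima are over $T$-admissible subspaces.*

Both theorems are proved in Appendix A.

### 4.2 The Information in an Admissible Sketch

Put $a_i=1-e^{-2\rho_i}$. The next theorem is proved in Appendix B.

**Theorem 6 (Information).** *Let $\mathbf U$ be uniformly distributed.*

*(a) Let $d\ge8$ and $n\ge16d$. With probability at least $1-Ce^{-cn}$, for all $T$, every $T$-admissible subspace satisfies*
$$\sum_iJ_i\le C(T+n+d^2)\,\frac{\ln n}{n}.$$

*(b) Let Assumption 1 hold and let $T'=(1+o(1))T$. With probability $1-o(1)$, uniformly over $T'$-admissible subspaces,*
$$\sum_i\frac{J_i-a_i}{1-a_i}\le o(d\bar\rho).$$

### 4.3 An Optimal Sketch

The next theorem is proved in Appendix C.

**Theorem 7 (Construction).** *Under Assumption 1, for every $\mathbf U$ there is a matrix $\mathbf S=[\mathbf s_1,\dots,\mathbf s_d]$ with $\mathbf U^T\mathbf S=\mathbf I_d$ such that $\mathbf y\mapsto\mathbf S^T\mathbf y$ costs $(1+o(1))T$ operations and*

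$$\sum_i\lambda_i^2\|\mathbf s_i-\mathbf u_i\|_2^2\le(1+o(1))\sum_i\frac{\lambda_i^2}{e^{2\rho_i}-1}.$$

### 4.4 Proofs of Theorems 1, 2, and 3

For Theorem 1, the Cauchy–Schwarz inequality gives
$$\sum_i\frac{\lambda_i^2}{J_i+\eta}\ge\frac{d_\gamma^2}{\sum_i(J_i+\eta)}.$$
Apply Theorems 5 and 6(a), and let $\eta\downarrow0$.

For the lower bounds in Theorems 2 and 3, note that (1) is equivalent to $\lambda_i^2/a_i^2=\nu^2/(1-a_i)$. The tangent line to $1/t$ at $t=a_i$ gives

$$\sum_i\frac{\lambda_i^2}{J_i+\eta}\ \ge\ \sum_i\frac{\lambda_i^2}{a_i}-\nu^2\sum_i\frac{J_i+\eta-a_i}{1-a_i}.$$

We have $\nu=\Theta(1/\bar\rho)$. By Theorem 6(b), the subtracted term is at most $o(d/\bar\rho)$ as $\eta\downarrow0$. This is negligible against

$$\sum_i\lambda_i^2\Big(\frac1{a_i}-1\Big)=\sum_i\frac{\lambda_i^2}{e^{2\rho_i}-1}=\Theta(d/\bar\rho).$$

Theorem 5 now gives both lower bounds. For Theorem 2, take $\lambda_i=1$ and $\rho_i=\bar\rho$.

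For the upper bounds, use $\hat{\mathbf t}=\mathbf S^T\mathbf y$. Since $\mathbf U^T\mathbf S=\mathbf I_d$, the difference $\hat{\mathbf t}-\mathbf U^T\mathbf y=(\mathbf S-\mathbf U)^T\boldsymbol\varepsilon$ is centered and independent of $\mathbf U^T\mathbf y$. Thus the mean is unchanged and the variances add.

To meet the budget exactly, apply Theorem 7 with a suitable $(1-o(1))T$ in place of $T$. This changes each rate by a factor $1-o(1)$. The rates are bounded, so the error changes by a factor $1+o(1)$. ∎

## 5. Conclusions

Up to a logarithmic factor, the variance inflation found by WGM is forced on every fast estimator. That factor can be recovered by a sketch adapted to the design, and the resulting trade-off is exact.

The results have three limitations. They count exact arithmetic operations per response after free preprocessing. The lower bounds concern typical designs, and they must fail for special ones such as Fourier designs. Finally, the sharp constant is proved only under Assumption 1, and the construction converges too slowly for us to claim a practical gain. The corresponding law for jointly processed responses is not addressed here.

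## Appendix A. Estimators Act as Sketches: Proofs

### A.1 Regular Points

Fix a tree of cost $T$, and count its inputs and constants among its values. At the end of each path, append $d$ more values $\hat t_i-\delta^{-1}\theta_{0,i}$, which we call *errors*. Put $\delta=\tau^{2^T}$.

Call $x$ *regular* if the following holds for all $x'$ near $x$ and all $\tau$ in a common interval $(0,\tau_0)$. The tree follows one fixed path. Each value on that path is either identically zero or equal to $\tau^{p_j}\phi_j(x',\tau)$, where $p_j\in\mathbb Z$, $\phi_j$ is analytic near $(x,0)$, and $\phi_j(x,0)\ne0$. We call $f_j=\phi_j(\cdot,0)$ the *leading coefficients*.

**Lemma 8.** *The regular points form an open set of full measure. On each connected component, the path and the exponents are constant and the $f_j$ are analytic.*

*Proof.* We induct along the tree. After $i$ square roots, we maintain the stated form in the variable $\delta^{2^{-i}}$. Products, quotients, and square roots preserve the form. The outcome of a sign test is locally constant.

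An input, constant, sum, difference, or error has the form $\tau^p\psi(x',\tau)$, with $\psi$ analytic on a connected product neighborhood. If $\psi\not\equiv0$, take its first Taylor coefficient in $\tau$ that is not identically zero. The required form holds outside the zero set of this coefficient, which is a null set. Countably many neighborhoods suffice, and the tree is finite.

Openness is part of the definition. The last assertion follows from the uniqueness of the expansions. ∎

**Lemma 9 (Continuation).** *Let $x$ be regular, and suppose that every $f_j(x+t\mathbf v)$ is constant for small real $t$. For each $t_0>0$, the $f_j$ extend holomorphically to a neighborhood of the complex disc $\{x+t\mathbf v:|t|\le t_0\}$. The real points of this neighborhood are regular, lie in the component of $x$, and have these extensions as their leading coefficients.*

*Proof.* Let $\mathcal O$ be a small convex neighborhood of the disc times $\{\tau=0\}$ in complex $(x,\tau)$-space. We show by induction that each $\phi_j$ extends to $\mathcal O$ without zeros, shrinking $\mathcal O$ finitely many times.

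This is clear for products and quotients. It holds for square roots because $\mathcal O$ is simply connected.

In the remaining cases, the value extends as $\tau^p\psi$ with $\psi$ holomorphic on $\mathcal O$. By the identity theorem, if $\psi$ or one of its Taylor coefficients in $\tau$ vanishes identically near $x$, then it vanishes throughout its domain. Hence zero values remain zero, and otherwise $\phi_j$ extends holomorphically. On the disc, $\phi_j$ equals the nonzero constant $f_j(x)$. It therefore has no zeros once $\mathcal O$ is shrunk.

On the connected real part of $\mathcal O$, each $\phi_j$ is real and has constant sign. For $\tau>0$, all tests thus have their original outcomes and all square roots are the positive ones. The extensions describe the actual run of the tree. ∎

### A.2 Proof of Theorem 4

All derivatives are in $\mathbf z$ unless indicated otherwise.

**Step 1: The subspaces.** Fix a component of the regular set. For a coefficient vector $\mathbf c$, put $F_{\mathbf c}=\sum_jc_jf_j$ and

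$$\mathcal L_{\mathbf c}(x)=\mathrm{span}\{\nabla f_j(x)\}_j+\mathrm{range}\,\nabla^2F_{\mathbf c}(x).$$

Let $r$ be the largest dimension of this space over all $\mathbf c$ and all $x$ in the component.

At a maximizing $x$, some $r\times r$ minor of the generating vectors is a nonzero polynomial in $\mathbf c$ of degree at most $r$. One of its monomials involves at most $r$ variables. Setting the other variables to zero shows that the maximum is attained by some $\mathbf c$ with at most $r$ nonzero entries.

Fix this $\mathbf c$ and set $\mathcal L=\mathcal L_{\mathbf c}$. Let $\Omega$ consist, in each component, of the points where $\dim\mathcal L=r$. It is open, and it has full measure by analyticity. With $\Phi=((f_j)_j,\nabla F_{\mathbf c})$, we have $\mathcal L^\perp=\ker D\Phi$.

**Step 2: The fibers of $\Phi$ are locally flat.** By maximality of $r$, the orthogonal projector $\mathbf P$ onto $\mathcal L_{\mathbf c}(x)^\perp$ is analytic jointly in $(x,\mathbf c)$ near each point of $\Omega$. Consider fields $\mathbf v=\mathbf P\mathbf v_0$ and $\mathbf w=\mathbf P\mathbf v_1$, with $\mathbf v_0,\mathbf v_1$ constant. They satisfy $\nabla f_j^T\mathbf w=0$ and $\nabla^2F_{\mathbf c}\mathbf w=\mathbf 0$, and likewise for $\mathbf v$.

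Differentiate $\nabla^2F_{\mathbf c}\mathbf w=\mathbf 0$ in $c_j$ and multiply by $\mathbf v^T$. This gives $\mathbf v^T\nabla^2f_j\mathbf w=0$. Differentiating $\nabla f_j^T\mathbf w=0$ along $\mathbf v$ then gives $\nabla f_j^T\partial_{\mathbf v}\mathbf w=0$.

Next, differentiate $\nabla^2F_{\mathbf c}\mathbf w=\mathbf 0$ in an arbitrary direction and multiply by $\mathbf v^T$. This gives $D^3F_{\mathbf c}[\mathbf v,\mathbf w,\cdot\,]=0$. Differentiating the same equation along $\mathbf v$ then gives $\nabla^2F_{\mathbf c}\,\partial_{\mathbf v}\mathbf w=\mathbf 0$.

Together, these say that $(\mathbf I-\mathbf P)\partial_{\mathbf v}\mathbf P=\mathbf 0$. By symmetry, $\partial_{\mathbf v}\mathbf P=\mathbf P(\partial_{\mathbf v}\mathbf P)\mathbf P$, and the right side vanishes because $\mathbf P^2=\mathbf P$. Thus

$$\partial_{\mathbf v}\mathbf P=\mathbf 0\qquad\text{for all }\mathbf v\in\mathcal L^\perp. \tag{3}$$

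The integral curves of $\mathbf P\mathbf v_0$ are therefore straight lines. It follows that $\Phi(x+t\mathbf v)=\Phi(x)$ for $\mathbf v\in\mathcal L(x)^\perp$ and small $t$.

**Step 3: The fibers contain whole affine subspaces.** Fix $\boldsymbol\Gamma\succ0$ and $\mathbf v_0$, and put $\mathbf v(x)=\mathbf Q(x)\mathbf v_0$. Fix $x\in\Omega$ and $t\in\mathbb C$. Step 2, Lemma 9, and the identity theorem give

$$\Phi(x'+t\mathbf v(x'))=\Phi(x')$$

for all real $x'$ near $x$. Differentiating at $x$ yields

$$D\Phi(x+t\mathbf v)\,(\mathbf I+tD\mathbf v)=D\Phi(x). \tag{4}$$

For real $t$, equation (4) shows that the rank of $D\Phi$ at $x+t\mathbf v$ is at least $r$. Hence this point lies in $\Omega$.

Every vector of $\mathcal L(x)^\perp$ occurs as $\mathbf v(x)$. So $x+\mathcal L(x)^\perp\subset\Omega$, and $\Phi$ is constant on this affine subspace. At each of its points, $\ker D\Phi$ contains $\mathcal L(x)^\perp$ and has the same dimension. Finally, $\mathbf h$ is determined by the exponents and leading coefficients of the errors. This proves (a).

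**Step 4: Moving along fibers preserves volume.** Suppose that $(\mathbf I+tD\mathbf v)\mathbf w=\mathbf 0$ for complex $t$ and $\mathbf w$. By (4), $\mathbf w$ lies in the complexification of $\mathcal L(x)^\perp$. Since $\mathbf Q$ is a smooth function of $\mathbf P$, equation (3) gives $(D\mathbf v)\mathbf w=\mathbf 0$. Hence $\mathbf w=\mathbf 0$.

The polynomial $\det(\mathbf I+tD\mathbf v)$ thus has no complex root, so it is identically $1$. Therefore $\mathbf z\mapsto\mathbf z+\mathbf Q(x)\mathbf v_0$ has Jacobian $1$. By (a), it is a bijection of the section of $\Omega$ at $\boldsymbol\theta_0$, with inverse obtained from $-\mathbf v_0$. This section has full measure for almost every $\boldsymbol\theta_0$.

Now consider the map

$$(\mathbf z,\mathbf z')\mapsto\big(\mathbf z+\mathbf Q(\mathbf z'-\mathbf z),\ \mathbf z'-\mathbf Q(\mathbf z'-\mathbf z)\big).$$

In the coordinates $(\mathbf z,\mathbf v_0=\mathbf z'-\mathbf z)$, it is the preceding bijection followed by the reflection $\mathbf v_0\mapsto(\mathbf I-2\mathbf Q)\mathbf v_0$. So it preserves Lebesgue measure. It swaps the $\mathbf Q$-components of $\mathbf z$ and $\mathbf z'$, so it also preserves their joint Gaussian density. This proves (b).

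**Step 5: Admissibility.** For a value $g_j(\mathbf y)=\tau^{p_j}\phi_j$ of the tree,

$$\nabla f_j=\lim_{\tau\downarrow0}\tau^{-p_j}\nabla g_j(\mathbf y),\qquad \nabla^2f_j=\lim_{\tau\downarrow0}\tau^{-p_j}\nabla^2g_j(\mathbf y).$$

The same formulas hold for an error, with $g_j$ the corresponding output. A basis of $\mathcal L(x)$ selected from its generating vectors is therefore a limit of $T$-derivative matrices.

Every function of $\mathbf y=\delta^{-1}\mathbf U\boldsymbol\theta_0+\mathbf z$ is annihilated by $\mathbf U^T\nabla_{\mathbf z}-\delta\nabla_{\boldsymbol\theta_0}$. Letting $\tau\downarrow0$ gives $\mathbf U^T\nabla f_j=\mathbf 0$ for every value of the tree. For the $i$-th error, we get instead

$$\mathbf U^T\nabla_{\mathbf z}\phi_j-\delta\nabla_{\boldsymbol\theta_0}\phi_j=\tau^{-p_j}\mathbf e_i .$$

Hence $p_j\le0$, and $\mathbf U^T\nabla f_j$ is the constant $\mathbf 0$ or $\mathbf e_i$. In all cases $\mathbf U^T\nabla^2f_j=\mathbf 0$. Only the $d$ gradients belonging to the errors can fail to be orthogonal to the range of $\mathbf U$. ∎

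### A.3 Proof of Theorem 5

Use the prior $\boldsymbol\theta=\delta^{-1}\boldsymbol\theta_0+\boldsymbol\theta_1$, where $\boldsymbol\theta_0\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and $\boldsymbol\theta_1\sim\mathcal N(\mathbf 0,(\eta^{-1}-1)\mathbf I_d)$ are independent. Then $\mathbf z=\mathbf U\boldsymbol\theta_1+\boldsymbol\varepsilon$ is Gaussian with

$$\boldsymbol\Gamma^{-1}=\mathbf I_n-(1-\eta)\mathbf U\mathbf U^T .$$

The prior does not depend on the tree. By Fatou's lemma, it suffices to bound the expected loss of the limit $\mathbf h$ for each fixed tree. We may assume that $\mathbf h$ is finite almost everywhere.

Let $h$ be any measurable scalar function that is constant on the sets $x+\mathcal L(x)^\perp$. Replace $\mathbf z$ by the resampled vector of Theorem 4(b) and condition on $x$. This gives

$$\mathbb E(h-\mathbf u_i^T\mathbf z)^2\ \ge\ \mathbb E\,\mathrm{Var}_{\mathbf z'}(\mathbf u_i^T\mathbf Q\mathbf z')=\mathbb E\max_{\mathbf v\in\mathcal L^\perp}\frac{(\mathbf u_i^T\mathbf v)^2}{\mathbf v^T\boldsymbol\Gamma^{-1}\mathbf v},$$

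with the convention $0/0=0$.

Take $\mathbf v=\mathbf u_i-\boldsymbol\Pi\mathbf u_i$ and put $p=1-J_i$. The numerator is $p^2$, and the denominator is at most $p-(1-\eta)p^2$. The ratio is at least $(1-J_i)/(J_i+\eta)$, so

$$\mathbb E(h-\mathbf u_i^T\mathbf z)^2\ge\mathbb E\Big[\frac1{J_i+\eta}-1\Big]. \tag{5}$$

Since $\hat t_i-\mathbf u_i^T\mathbf y\to h_i-\mathbf u_i^T\mathbf z$, the first claim follows.

Given $x$, the vector $\boldsymbol\theta_1$ has law $\mathcal N((1-\eta)\mathbf U^T\mathbf z,(1-\eta)\mathbf I_d)$. Thus

$$\mathbb E\|\mathbf h-\boldsymbol\theta_1\|_2^2=(1-\eta)d+(1-\eta)^2\,\mathbb E\big\|\mathbf h/(1-\eta)-\mathbf U^T\mathbf z\big\|_2^2 .$$

Applying (5) gives the second claim. ∎

## Appendix B. The Information in an Admissible Sketch: Proofs

### B.1 Two Facts about Varieties

Varieties are complex. Their degree is the sum of the degrees of their irreducible components.

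**Fact 1** (Heintz and Schnorr, 1980; Heintz, 1983). The common zero set of $j$ polynomials of degree at most $2$ has degree at most $2^j$. Suppose that a variety has dimension at most $k$ and degree $\Delta$. Then the Zariski closure of its image under a polynomial map of degree at most $D\ge1$ has dimension at most $k$ and degree at most $\Delta D^k$.

**Fact 2** (Chirka, 1989, Chapter 3). An irreducible variety of dimension $k$ and degree $\Delta$ has $2k$-dimensional volume at most $\Delta\pi^kb^{2k}/k!$ in any ball of radius $b$. If the center of the ball lies on the variety, this volume is at least $\pi^kb^{2k}/k!$.

Apply Fact 2 to disjoint balls of radius $\epsilon/2$. It follows that an $\epsilon$-separated subset of a variety of dimension at most $k$ and degree $\Delta$, contained in a ball of radius $b$, has size at most

$$\Delta(1+2b/\epsilon)^{2k}. \tag{6}$$

This bound does not involve the ambient dimension.

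### B.2 Key Lemma

Write $N=T+n+d^2$. Represent $\mathbf U$ as $\mathbf G(\mathbf G^T\mathbf G)^{-1/2}$, where $\mathbf G=[\mathbf g_1,\dots,\mathbf g_d]$ is standard Gaussian.

**Lemma 10.** *Let $d\ge8$. There is a variety $\mathcal A\subset\mathbb C^{n\times d}$, depending only on $(n,d,T)$, with*

$$\dim\mathcal A\le CN,\qquad \ln\deg\mathcal A\le(T+n+10N/d)\ln(n+T)+CN,$$

*such that almost surely $\boldsymbol\Pi\mathbf G\in\mathcal A$ for every $T$-admissible subspace.*

*Proof.* **Counting programs.** An $n\times r$ derivative matrix refers to at most $2r$ values, which we call roots. Discard the instructions on which no root depends, leaving $t\le T$ of them. A *scheme* consists of the remaining program, with its constants unspecified, together with the description of each column.

Traverse the program depth first from the roots. There are at most $2t+2r$ slots, one for each root and each operand. Exactly $t$ slots visit an instruction for the first time. Suppose that $q$ slots hold constants. Then at most $t+2r-q$ slots point to an input or to an instruction already visited. In particular, $q\le T+2r$.

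The scheme is determined by the types of the slots, these pointers, the division of the roots between gradients and Hessians, and the indices of the Hessian columns. For given $r$ and $q$, the number of schemes is therefore at most

$$C^{T+r}(n+T)^{T+3r-q}. \tag{7}$$

**The variety of one scheme.** Introduce variables for the $q$ constants, the $n$ inputs, and the at most $2r$ scalar coefficients. Introduce further variables for the values, and for the reciprocals of all denominators and square roots.

The program imposes at most $2T$ equations of degree at most $2$. Once the first group of variables is fixed, these equations have finitely many solutions. They define a variety of degree at most $4^T$ and dimension at most $k=q+n+2r$.

The first and second partial derivatives of a single instruction have degree at most $3$ in our variables. By the chain rule, the entries of the derivative matrix have degree at most $6T+1$. By Fact 1, these matrices and their limits lie in a variety $\mathcal B$ with

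$$\dim\mathcal B\le k\le T+n+4r,\qquad \deg\mathcal B\le4^T(6T+1)^{q+n+2r}. \tag{8}$$

There are finitely many schemes with $r\le n$. Hence every admissible basis lies in one of these varieties.

**The dimension of an admissible subspace.** Suppose that $r>d$. Consider the matrices $\mathbf G$ that are orthogonal to $r-d$ independent columns of some member of $\mathcal B$. They form a constructible set of dimension at most $\dim\mathcal B+nd-(r-d)d$. If this number is less than $nd$, a Gaussian matrix avoids the set almost surely.

Almost surely, then, every admissible subspace satisfies $(r-d)d\le T+n+4r$. For $d\ge8$, this gives $r\le2N/d$. The same bound is immediate when $r\le d$.

**Conclusion.** Let $\mathcal A$ be the union, over schemes with $r\le2N/d$, of the closures of
$$\{\mathbf B\mathbf C:\mathbf B\in\mathcal B,\ \mathbf C\in\mathbb C^{r\times d}\}.$$
It contains every $\boldsymbol\Pi\mathbf G$. Matrix multiplication has degree $2$. By Fact 1, each piece has dimension at most $k+rd\le CN$ and degree at most $2^{k+rd}\deg\mathcal B$.

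Multiply (7) by (8), using $6T+1\le6(n+T)$. The powers of $n+T$ involving $q$ cancel: each real constant raises the degree but uses up one pointer. Summing over $r$ and $q$ gives
$$\deg\mathcal A\le e^{CN}(n+T)^{T+n+10N/d}. \qquad ∎$$

### B.3 Proof of Theorem 6

Let $\mathcal M$ be a maximal $\epsilon$-separated set of real points of $\mathcal A$ in the Frobenius ball of radius $2\sqrt{nd}$. It does not depend on $\mathbf G$. By (6),

$$\ln|\mathcal M|\le\ln\deg\mathcal A+CN\ln(1+4\sqrt{nd}/\epsilon).$$

For any rates $\rho_i\in[0,C]$, and with $a_i=1-e^{-2\rho_i}$, define

$$\Psi(\mathbf M)=\sum_i\Big[\tfrac12\|\mathbf g_i\|_2^2-\tfrac12e^{2\rho_i}\|\mathbf g_i-\mathbf m_i\|_2^2+n\rho_i\Big].$$

This is the log likelihood ratio of $\bigotimes_i\mathcal N(\mathbf m_i,e^{-2\rho_i}\mathbf I_n)$ against the law of $\mathbf G$. Hence $\mathbb Ee^{\Psi(\mathbf M)}=1$. With probability at least $1-e^{-N}$, we have $\Psi\le\ln|\mathcal M|+N$ throughout $\mathcal M$.

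When $\|\mathbf G\|_F\le2\sqrt{nd}$, the function $\Psi$ is $C\sqrt{nd}$-Lipschitz on the ball. Evaluating it at $\boldsymbol\Pi\mathbf G$ gives, for every admissible subspace,

$$\sum_i\Big[\frac{\|\boldsymbol\Pi\mathbf g_i\|_2^2-a_i\|\mathbf g_i\|_2^2}{2(1-a_i)}+n\rho_i\Big]\le\ln|\mathcal M|+N+C\epsilon\sqrt{nd}. \tag{9}$$

**Part (a).** The claim is trivial for $T>nd$, because $\sum_iJ_i\le d$. For $T\le nd$, take $\rho_i=0$ and $\epsilon=(nd)^{-1/2}$. Then (9) gives $\|\boldsymbol\Pi\mathbf G\|_F^2\le CN\ln n$.

With probability at least $1-Ce^{-cn}$, we have $\|\mathbf G\|_F\le2\sqrt{nd}$ and $\sigma_{\min}(\mathbf G)\ge\sqrt n/2$. On this event, $\sum_iJ_i\le4\|\boldsymbol\Pi\mathbf G\|_F^2/n$. A union bound over $T\le nd$ completes the proof.

**Part (b).** Apply (9) with budget $T'$, the rates (1), and $\epsilon=\bar\rho\sqrt{nd}/\ln n$. Assumption 1 gives $N=(1+o(1))T$ and $\ln(\sqrt{nd}/\epsilon)=o(\ln T)$. The right side of (9) is therefore at most $(1+o(1))T\ln T$.

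On the left side, $n\sum_i\rho_i=T\ln T=nd\bar\rho$. Also, $\|\mathbf G^T\mathbf G/n-\mathbf I_d\|_2=o(1)$ with probability $1-o(1)$, and $a_i=\Theta(\bar\rho)$. Thus

$$\sum_i\frac{\|\boldsymbol\Pi\mathbf g_i\|_2^2/n-a_i}{1-a_i}\le o(d\bar\rho).$$

In particular, $\|\boldsymbol\Pi\mathbf G\|_F^2/n=O(d\bar\rho)$. It follows that $\|\boldsymbol\Pi\mathbf U-\boldsymbol\Pi\mathbf G/\sqrt n\|_F=o(\sqrt{d\bar\rho})$. Replacing $\|\boldsymbol\Pi\mathbf g_i\|_2^2/n$ by $J_i$ changes the sum by $o(d\bar\rho)$. ∎

## Appendix C. An Optimal Sketch: Proofs

We cut $\mathbf U$ into small square tiles and approximate each tile by rank-one matrices from a shared dictionary. Each such term will cost one addition. Set

$$\ell=\lceil(nd/T)\ln^5n\rceil,\qquad L=\lceil\ln n\rceil,\qquad k_0=\lceil\ln^3n\rceil .$$

Under Assumption 1, we have $\ln^5n\le\ell=n^{o(1)}$ and $k_0Lnd/\ell=o(T)$. We write $\|\cdot\|_*$ for the nuclear norm.

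### C.1 Key Lemma

**Lemma 11.** *There are subsets $\mathcal P,\mathcal Q$ of the unit ball of $\mathbb R^\ell$, with $|\mathcal P|\le d/\ell$ and $|\mathcal Q|\le n/\ell$, and a number $\zeta=(1+o(1))\sqrt{2\ln T}/\ell$, with the following property. Every $\mathbf A\in\mathbb R^{\ell\times\ell}$ splits as $\mathbf A'+\mathbf A''$, where*

$$\mathbf A'\in\frac{\|\mathbf A\|_F}{\zeta}\,\mathrm{conv}\{\pm\mathbf p\mathbf q^T:\mathbf p\in\mathcal P,\ \mathbf q\in\mathcal Q\},\qquad \|\mathbf A''\|_*\le\sqrt{k_0}\,\|\mathbf A\|_F .$$

*Proof.* Compare the support function of the Frobenius unit ball with that of the sum of the two convex sets. It suffices to show that $\max\mathbf p^T\mathbf Y\mathbf q\ge\zeta$ whenever $\|\mathbf Y\|_F=1$ and $\|\mathbf Y\|_2^2\le1/k_0$.

Draw $\ell^3$ independent batches of standard Gaussian vectors. Each batch has $M_1=\lfloor d/\ell^4\rfloor$ vectors $\mathbf p$ and $M_2=\lfloor n/\ell^4\rfloor$ vectors $\mathbf q$. Fix $\mathbf Y$ and one batch, and put $\epsilon=(\ln n)^{-1/2}$.

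By the Hanson–Wright inequality, each entry of the Gram matrix of the vectors $\mathbf Y\mathbf q_j$ is within $\epsilon$ of the corresponding entry of the identity, except with probability $Ce^{-c\epsilon^2k_0}$. With probability $1-o(1)$, this holds for all entries. Condition on such vectors $\mathbf q_j$.

Choose $t$ so that $\mathbb P(\mathcal N(0,1)>t)=\ln n/(M_1M_2)$. Then $t^2=(2+o(1))\ln T$.

For a Gaussian $\mathbf p$, the normalized variables $\mathbf p^T\mathbf Y\mathbf q_j/\|\mathbf Y\mathbf q_j\|_2$ have correlations at most $2\epsilon$. Slepian's inequality compares them with $\sqrt{2\epsilon}\,Z_0+\sqrt{1-2\epsilon}\,Z_j$, where the $Z_j$ are independent standard Gaussians. Their maximum thus exceeds $\sqrt{1-2\epsilon}\,t$ with probability at least

$$\tfrac12\big(1-e^{-\ln n/M_1}\big)\ge\frac{\ln n}{4M_1}.$$

There are $M_1$ independent vectors $\mathbf p$. With probability at least $1/2$, the batch therefore contains a pair with $\mathbf p^T\mathbf Y\mathbf q\ge(1-2\epsilon)t$. All batches fail with probability at most $2^{-\ell^3}$.

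The set of allowed $\mathbf Y$ has an $(\epsilon/\ell)$-net of size at most $(3\ell/\epsilon)^{\ell^2}=e^{o(\ell^3)}$. With probability $1-o(1)$, every net point has a successful pair, and all drawn vectors have norm at most $(1+\epsilon)\sqrt\ell$. Divide the vectors by this bound. Passing from the net to an arbitrary $\mathbf Y$ then loses at most $\epsilon/\ell$. ∎

### C.2 Proof of Theorem 7

**Step 1: Flattening.** The discrete Hartley matrix is orthogonal, has entries of size at most $\sqrt{2/n}$, and can be applied in $O(n\ln n)$ operations. Multiply $\mathbf U$ and $\mathbf y$ by random signs and then by this matrix. By Hoeffding's inequality, for some choice of signs every entry of the new $\mathbf U$ is $O(\sqrt{\ln n/n})$. We work with this $\mathbf U$.

Split the columns into consecutive blocks of size $\ell$. Apply the fewer than $\ell$ leftover columns exactly, at cost $o(T)$. Split each block into $m=\lceil n/\ell\rceil$ square tiles, padding with zero rows.

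**Step 2: Approximating one block.** Let $\mathbf A_0$ be a block, so that $\|\mathbf A_0\|_F^2=\ell$. Let $\rho$ be the largest rate among its columns, and set

$$\alpha=\frac{2\rho}{L},\qquad b_k^2=\ell(1-\alpha+2\alpha^2)^k,\qquad \beta_k=\frac{\zeta b_k}{\alpha\sqrt m}.$$

For $k=0,\dots,L-1$, we draw an unbiased estimate $\hat{\mathbf A}_k$ of $\mathbf A_k$ and put $\mathbf A_{k+1}=\mathbf A_k-\alpha\hat{\mathbf A}_k$. To form the estimate, split each tile $\mathbf A$ of $\mathbf A_k$ by Lemma 11 and sample the two parts independently.

- Put $\kappa=\|\mathbf A\|_F/(\zeta\beta_k)$. Draw $\lceil\kappa\rceil$ independent terms $\pm\mathbf p\mathbf q^T$ from the convex combination representing $\mathbf A'$. Keep each with probability $\kappa/\lceil\kappa\rceil$, and multiply their sum by $\beta_k$. The mean is $\mathbf A'$, and the variance is at most $\kappa\beta_k^2$.

- Average $k_0$ independent terms drawn from the SVD of $\mathbf A''$, with probabilities proportional to the singular values and with norm $\|\mathbf A''\|_*$. The mean is $\mathbf A''$, and the variance is at most $\|\mathbf A''\|_*^2/k_0\le\|\mathbf A\|_F^2$.

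Here variance means expected squared Frobenius deviation, and zero parts are skipped. The numbers $\beta_k$ are deterministic, so different tiles evolve independently.

Suppose that $\mathbb E\|\mathbf A_k\|_F^2\le b_k^2$. By Cauchy–Schwarz, the expected sum of $\kappa$ over the tiles is at most $\sqrt m\,b_k/(\zeta\beta_k)=m\alpha/\zeta^2$. The expected sampling variance is thus at most $b_k^2/\alpha+b_k^2$, and

$$\mathbb E\|\mathbf A_{k+1}\|_F^2\le(1-\alpha)^2b_k^2+\alpha^2(b_k^2/\alpha+b_k^2)=b_{k+1}^2 .$$

By induction, the bound holds for all $k$. Also, $\mathbb E\mathbf A_L=D\mathbf A_0$, where $D=(1-\alpha)^L$.

Define the corresponding block of a matrix $\tilde{\mathbf S}$ to be

$$\frac{\mathbf A_0-\mathbf A_L}{1-D}=\frac{\alpha}{1-D}\sum_k\hat{\mathbf A}_k .$$

Its mean is $\mathbf A_0$. Since $L\alpha^2=o(\rho)$ and $1-D=\Theta(\rho)$, its variance is at most

$$\frac{b_L^2-D^2\ell}{(1-D)^2}=(1+o(1))\frac{\ell}{e^{2\rho}-1}.$$

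The sequences $\rho_i$ and $\lambda_i^2/(e^{2\rho_i}-1)=\nu^2a_i$ are nonincreasing, and the terms of each are within constant factors of one another. Replacing every term by the first in its block changes either sum by a factor $1+O(\ell/d)$. Hence

$$\mathbb E\sum_i\lambda_i^2\|\tilde{\mathbf s}_i-\mathbf u_i\|_2^2\le(1+o(1))\sum_i\frac{\lambda_i^2}{e^{2\rho_i}-1}. \tag{10}$$

**Step 3: The cost.** We compute $\tilde{\mathbf S}^T\mathbf y$ in four parts.

1. Compute $\mathbf p^T\mathbf y_I$ for every $\mathbf p\in\mathcal P$ and every row block $I$. This costs $O(nd/\ell)$.
2. For each sampled term $\pm\mathbf p\mathbf q^T$, add or subtract $\mathbf p^T\mathbf y_I$ in an accumulator indexed by the column block, the stage $k$, and $\mathbf q$. This costs one operation per term.
3. Multiply each accumulator by the constant vector $\alpha\beta_k\mathbf q/(1-D)$ and add the result to the output. This costs $O(Lnd/\ell)$.
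4. Apply the sampled SVD terms directly. This costs $O(k_0Lnd/\ell)$.

Parts 1, 3, and 4 cost $o(T)$. Part 2 costs at most $Z+o(T)$, where $Z$ is the sum of $\kappa$ over all tiles and stages. By Step 2,

$$\mathbb EZ\le\sum_{\text{blocks}}\frac{2m\rho}{\zeta^2}=(1+o(1))\frac{n\sum_i\rho_i}{\ln T}=(1+o(1))T .$$

Independence across tiles and Cauchy–Schwarz across stages give

$$\mathrm{Var}\,Z\le\sum_{\text{blocks}}L\sum_k\frac{b_k^2}{\zeta^2\beta_k^2}=\frac1m\sum_{\text{blocks}}\Big(\frac{2m\rho}{\zeta^2}\Big)^2=o(T^2).$$

The total cost is therefore at most $(1+o(1))T$ with probability $1-o(1)$.

**Step 4: Removing the bias.** Put $s=\lceil dn^{c_0/2}\rceil$. By Step 1 and the matrix Chernoff bound for row sampling (Tropp, 2011), some $s$ rows of $\mathbf U$ form a matrix whose squared singular values are all at least $s/(2n)$.

Least squares on these rows is a map $\mathbf y\mapsto\mathbf W^T\mathbf y$ with $\mathbf U^T\mathbf W=\mathbf I_d$ and $\|\mathbf W\|_2^2\le2n/s$. Set

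$$\mathbf S=\tilde{\mathbf S}+\mathbf W(\mathbf I_d-\mathbf U^T\tilde{\mathbf S}).$$

Then $\mathbf U^T\mathbf S=\mathbf I_d$, and the extra cost is $O(sd)=o(T)$. Moreover,
$$\mathbf s_i-\mathbf u_i=(\mathbf I_n-\mathbf W\mathbf U^T)(\tilde{\mathbf s}_i-\mathbf u_i).$$

The row blocks of $\tilde{\mathbf s}_i-\mathbf u_i$ are independent and centered. Each row block of $\mathbf U$ has squared norm $O(\ell d\ln n/n)$. Therefore

$$\mathbb E\|\mathbf W\mathbf U^T(\tilde{\mathbf s}_i-\mathbf u_i)\|_2^2\le\frac{C\ell d\ln n}{s}\,\mathbb E\|\tilde{\mathbf s}_i-\mathbf u_i\|_2^2=o(1)\,\mathbb E\|\tilde{\mathbf s}_i-\mathbf u_i\|_2^2 .$$

By Minkowski's inequality, (10) also holds for $\mathbf S$. Conditioning on the cost event of Step 3 increases the expectation by a factor of at most $1+o(1)$. Some realization thus satisfies both the cost bound and the error bound. ∎
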